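# WHICH LINEAR PROBLEMS HAVE A RATE-OPTIMAL PRIOR ON THE PARAMETER SPACE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For estimating a Sobolev function in white noise, Zhao (2000) proved that no Gaussian prior on the parameter space has a rate-minimax Bayes estimator, while certain mixtures of Gaussian priors do. We ask for which estimation problems these two statements hold. The parameter lies in a Hilbert space, and both the observed signal and the estimand are arbitrary bounded linear images of it.

For Gaussian priors the answer depends only on the minimax risk. Let $N_m$ be the sample size at which this risk falls to $2^{-m}$. A Gaussian prior on the parameter space attains the minimax rate if and only if either the rate is $1/n$ or $\sum_m N_m/N_{m+k}<\infty$ for some $k$. The second case occurs only for rates slower than every power of $n$.

A second series test decides whether any prior with a finite mean attains the rate, provided the rate is polynomially slower than $1/n$. When such a prior exists, a mixture of Gaussian priors suffices. For the value of a Sobolev function at a point none exists, and the exact loss is a factor $\log\log n$ in sample size.

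*AMS subject classifications.* Primary 62G05; secondary 62C10, 62C20, 62G20.

*Key words and phrases.* White noise, linear inverse problems, Bayes, minimax, conjugate priors, compound priors.

## 1. Introduction

This paper concerns two requirements on a prior for an infinite dimensional parameter. The prior should be a single probability measure on the assumed parameter space. Its Bayes estimator should also converge at the minimax rate over the balls of that space.

Zhao (2000) found that these requirements conflict for conjugate priors when a function in a Sobolev space is estimated under integrated squared error. She resolved the conflict with a compound prior. Her results concern one problem, and they leave open which feature of that problem causes the conflict and which feature allows the repair.

We answer this question for linear problems. A parameter $\theta$ in a Hilbert space $H$ is observed through $A\theta$ in white noise, and $L\theta$ is estimated under squared norm loss. We assume no commutation or link condition between the operators $A$ and $L$, and no regularity of their spectra.

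We first find every rate that a Gaussian prior on $H$ can attain. See Theorems 4.1 and 4.2. In particular, suppose the minimax risk is bounded by some negative power of $n$. If it is of order $1/n$, there is an asymptotically efficient Gaussian prior on $H$. If it is not, every Gaussian prior on $H$ misses the rate.

We then turn to general priors. Theorem 5.1 shows that the repair is possible when estimation is sufficiently harder than the hardest two-point testing problem, and otherwise is not. For polynomial rates the critical ratio of the two sample sizes is $\log\log n$. Estimation of a whole Sobolev function passes this test, and estimation of its value at a point fails it.

Li and Zhao (2002) is the closest earlier work after Zhao (2000). They proved, by a separate argument, that Gaussian priors on a Sobolev space also miss the minimax rate at a point. Both negative results are cases of Theorem 4.2. Corollary 6.1 extends the pointwise one to all priors with a finite mean.

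Castillo (2008) gave lower bounds for the posterior rate of a given Gaussian prior. Knapik, van der Vaart and van Zanten (2011) computed rates in inverse problems, including rates for linear functionals, for Gaussian priors that are diagonal in the singular basis. Their 2013 paper shows that oversmoothing priors remain optimal for the heat equation, which is an instance of our slow case. Agapiou and Mathé (2021) allow noncommuting operators under link conditions, with a truncation depending on $n$. These papers study specified families of priors rather than the existence of an optimal one on $H$.

Shen and Wasserman (2001), Hoffmann, Rousseau and Schmidt-Hieber (2015) and Gao and Zhou (2016) obtained exact global rates from sieve and block priors. Our compound prior is of block spike-and-slab type, as in the second of these papers, with blocks built from $A$ and $L$. Arbel, Gayraud and Rousseau (2013) showed that a particular sieve prior is polynomially suboptimal at a point.

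Brown, Low and Zhao (1997) described superefficiency at fixed parameters in Sobolev problems. Our lower bound for general priors combines a quantitative form of this effect with the change of measure behind the constrained risk inequality of Brown and Low (1996). It also compares the Bayes estimator with a frequentist one on average over the prior, in the spirit of Ritov, Bickel, Gamst and Kleijn (2014).

Section 2 describes the model. Section 3 reduces an arbitrary linear problem to independent blocks, which is the step that removes commutativity assumptions. Sections 4 and 5 treat conjugate and compound priors, and Section 6 gives examples.

## 2. Linear problems in white noise

Let $H,\mathcal Y,G$ be real separable Hilbert spaces. Let $A:H\to\mathcal Y$ be bounded, linear and injective, and let $L:H\to G$ be bounded, linear and nonzero. We observe

$$Y(u)=\langle A\theta,u\rangle+n^{-1/2}Z(u),\qquad u\in\mathcal Y, \tag{2.1}$$

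where $Z$ is a centered Gaussian process with $EZ(u)Z(u')=\langle u,u'\rangle$. The risk and the minimax risk are

$$R_n(T,\theta)=E_\theta\|T-L\theta\|^2,\qquad r(n)=\inf_T\sup_{\|\theta\|\le1}R_n(T,\theta).$$

These are defined for real $n\ge1$. Our only further assumption is that $r(n)\to0$. In Zhao's problem $H$ is $E_q=\{\theta:\sum i^{2q}\theta_i^2<\infty\}$ with its own norm, and both $A$ and $L$ are the inclusion in $\ell_2$.

DEFINITION 2.1. A *rate* is a positive nonincreasing function $\rho$ on $[1,\infty)$ such that $\rho(n)\to0$ and $n\rho(n)$ is nondecreasing. A *prior on $H$* is a Borel probability measure on $H$ that does not depend on $n$. It *attains* $\rho$ if its Bayes estimator $\hat T_n=E(L\theta\mid Y)$ satisfies, for every $B<\infty$,

$$\sup_{\|\theta\|^2\le B}R_n(\hat T_n,\theta)=O(\rho(n))$$

as $n\to\infty$ through the integers.

The function $r$ is a rate. It is nonincreasing because noise can be added to the data, and $nr(n)$ is the minimax risk at unit noise over the ball of radius $\sqrt n$.

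Rates are continuous, and it is convenient to invert them. Put

$$n_m=\min\{n:\rho(n)\le2^{-m}\},\qquad N_m=\min\{n:r(n)\le 2^{-m}\},$$

and write $\phi_m=2^{-m}n_m$ and $v_m=2^{-m}N_m$. Throughout, $m$ starts from a fixed large integer $m_0$. Then $\rho(n_m)=r(N_m)=2^{-m}$, the sequences $\phi_m$ and $v_m$ are nondecreasing, and $n_{m+1}\ge2n_m$. Replacing $\rho$ by $2^k\rho$ replaces $n_m$ by $n_{m+k}$ and does not affect attainability. The letter $k$ denotes a nonnegative integer, and $C$ denotes constants free of $m$ and $n$.

If $K:\mathcal Y\to G$ has finite Hilbert–Schmidt norm $\|K\|_2$, the linear estimator $KY$ has risk $\|(L-KA)\theta\|^2+\|K\|_2^2/n$. Define

$$V(b)=\inf\{\|K\|_2^2:\|L-KA\|^2\le b\},\qquad V_m=V(2^{-m}).$$

The function $V$ is convex and nonincreasing on $(0,\infty)$. When the infimum is finite it is attained, by weak compactness.

We use the minimax theorem of Fan (1953) in the following form. Suppose $f(x,s)$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $s$ on a convex set. Then $\min_x\sup_sf=\sup_s\min_xf$.

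The next result is a version of the known near-optimality of linear estimators over ellipsoids. See Juditsky and Nemirovski (2018) and Pathak, Wainwright and Xiao (2024). We include a proof, by the van Trees argument, in the form needed here.

PROPOSITION 2.1. *For every $r'>r(n)$,*

$$V(\pi^2r')\le nr'. \tag{2.2}$$

*Consequently $V$ is finite, and*

$$V_{m-4}\le2v_m,\qquad v_m\le2V_{m+1}. \tag{2.3}$$

PROOF. Let $T$ have risk at most $r'$ on the unit ball. Let $S=\sum_{i\le d}s_i^2u_i\otimes u_i$, with $u_i$ orthonormal in $H$ and $\sum s_i^2=1$. Take $\theta=\sum s_i\xi_iu_i$, where the $\xi_i$ are independent with density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|\theta\|\le1$. The scores $\psi_i=-p'(\xi_i)/p(\xi_i)$ are orthogonal, with $E\psi_i^2=\pi^2$.

Define $Ku=\sqrt n\,E[(T-L\theta)Z(u)]$, averaging over both $\theta$ and $Z$. Bessel's inequality gives $\|K\|_2^2\le nr'$. The derivative of $E_\theta T$ in the direction $u$ is $\sqrt nE_\theta[TZ(Au)]$. Integration by parts in $\xi_i$ therefore gives

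$$E[(T-L\theta)\psi_i]=s_i(KA-L)u_i.$$

By Bessel's inequality again, $\operatorname{tr}\{(L-KA)S(L-KA)^*\}\le\pi^2r'$.

Now apply the minimax theorem, with $K$ in the weakly compact ball $\|K\|_2^2\le nr'$ and $S$ ranging over the nonnegative finite rank operators of trace one. It yields a single $K$ in this ball with $\|L-KA\|^2\le\pi^2r'$. This proves (2.2).

Taking $n=N_m$ and $r'=\frac32 2^{-m}$ gives the first part of (2.3). The second follows from $2^{-m}=r(N_m)\le2^{-m-1}+V_{m+1}/N_m$. □

We also need the sample size for the hardest two-point problem,

$$M_m=\sup\{\|Ah\|^{-2}:\ \|h\|\le1,\ \|Lh\|^2\ge2^{-m}\}. \tag{2.4}$$

It is finite because $\|Lh\|\le\sqrt b+\sqrt{V(b)}\,\|Ah\|$ for $\|h\|\le 1$ and all $b>0$. Replacing $h$ by $h/\sqrt2$ shows that $M_{m+1}\ge2M_m$.

## 3. Reduction to independent blocks

For $j\in\mathbb Z$, let $P_j$ be the spectral projection of $A^*A$ for the interval $(2^{-j-1},2^{-j}]$, and let $H_j=P_jH$. Then $H=\bigoplus H_j$, and $H_j=\{0\}$ for all sufficiently negative $j$. The Hilbert norm

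$$\|x\|_*^2=\sum_j2^j\|AP_jx\|^2$$

satisfies $\|x\|^2/2\le\|x\|_*^2\le\|x\|^2$.

Passing to this norm does not change which priors attain a rate. It replaces $N_m$ by a number in $[N_m,N_{m+1}]$, and $M_m$ by a number in $[M_m,M_{m+1}]$. The tests (4.1) and (5.2) below are unaffected by such changes; for (4.1) use Lemma A1 (Appendix). We therefore assume from now on that

$$A^*A=\sum_j2^{-j}P_j. \tag{3.1}$$

The operator $L$ need not respect this decomposition. The following lemma overcomes that difficulty.

LEMMA 3.1. *For each $b>0$ there is a finite dimensional space $F=\bigoplus_jF_j$, with $F_j\subset H_j$, such that $\|Lx\|\le3\sqrt b\,\|x\|$ for all $x\perp F$, and*

$$\sum_j2^j\dim F_j\le\frac4b\,\{V(b/2)-V(b)\}.$$

PROOF. Let $-t$ be the right derivative of $V$ at $b$. By convexity,

$$0\le t\le\frac2b\{V(b/2)-V(b)\},\qquad V(b')+tb'\ge V(b)+tb\quad\text{for all }b'>0.$$

Let $K_0$ attain $V(b)$ and put $J=L-K_0A$. The last inequality shows that $K_0$ minimizes $\|K\|_2^2+t\|L-KA\|^2$. This expression is the maximum of

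$$g(K,\Lambda)=\|K\|_2^2+\operatorname{tr}\{\Lambda(L-KA)(L-KA)^*\}$$

over operators $\Lambda\ge0$ on $G$ with $\operatorname{tr}\Lambda\le t$.

These $\Lambda$ form a weak\* compact set in the dual of the compact operators. Since $V$ is finite, $L$ is compact, so $g$ is weak\* continuous in $\Lambda$. The minimax theorem, applied to $-g$, gives one such $\Lambda$ with

$$\inf_Kg(K,\Lambda)=\|K_0\|_2^2+t\|J\|^2\ge g(K_0,\Lambda).$$

Thus $K_0$ minimizes $g(\cdot,\Lambda)$. Setting the gradient equal to zero gives $K_0=\Lambda JA^*$, and hence

$$L=J+\Lambda JA^*A. \tag{3.2}$$

Let $G_j$ be the span of the eigenvectors of $\Lambda$ with eigenvalue at least $2^j$, and put $F_j=P_jJ^*G_j$. Only finitely many $F_j$ are nonzero, and

$$\sum_j2^j\dim F_j\le\sum_j2^j\dim G_j\le2\operatorname{tr}\Lambda\le2t.$$

Let $Q_i$ be the spectral projection of $\Lambda$ for $[2^i,2^{i+1})$. If $x\perp F$, then $JP_jx\perp G_j$ for every $j$. By (3.1),

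$$\Lambda JA^*Ax=\sum_{l\ge1}\sum_j2^{-j}\Lambda Q_{j-l}JP_jx.$$

For fixed $l$ the inner terms are orthogonal, and the $j$th has norm at most $2^{1-l}\sqrt b\,\|P_jx\|$. The double sum therefore has norm at most $2\sqrt b\,\|x\|$. Now use (3.2) and $\|J\|\le\sqrt b$. □

PROPOSITION 3.1. *There are mutually orthogonal spaces $D_{mj}\subset H_j$, of finite dimensions $d_{mj}$, with the following properties. Let $\Delta_m$ be the projection on $\bigoplus_jD_{mj}$.*

(i) *$L\theta=\sum_mL\Delta_m\theta$ for all $\theta$, and $\|L\Delta_m\|^2\le C2^{-m}$.*

(ii) *$c_m:=\sum_j2^jd_{mj}\le2^{m+2}(V_{m+1}-V_m)$.*

(iii) *$d_{mj}=0$ whenever $2^j>M_m$.*

PROOF. Apply Lemma 3.1 with $b=2^{-m}$. Let $F_{mj}$ be the resulting $F_j$ if $2^j\le M_m$, and $\{0\}$ otherwise. By (2.4), $L$ has norm at most $2^{-m/2}$ on $\bigoplus_{2^j>M_m}H_j$. Splitting $x$ into its component in this space and the rest gives

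$$\|Lx\|\le4\cdot2^{-m/2}\|x\|\qquad\text{for }x\perp\textstyle\bigoplus_jF_{mj}. \tag{3.3}$$

Let $D_{mj}$ be the orthogonal complement of $\sum_{l<m}F_{lj}$ in $\sum_{l\le m}F_{lj}$. Then $d_{mj}\le\dim F_{mj}$, which gives (ii) and (iii). For $m>m_0$, the bound in (i) is (3.3) at $m-1$. Finally, (3.3) shows that $L$ vanishes on vectors orthogonal to every $D_{mj}$. □

Write $\theta_{mj}$ for the projection of $\theta$ on $D_{mj}$. As $e$ runs through orthonormal bases of the $D_{mj}$, the vectors $2^{j/2}Ae$ are orthonormal. The observations $2^jY(Ae)$ can thus be collected as

$$y_{mj}=\theta_{mj}+(2^j/n)^{1/2}z_{mj}, \tag{3.4}$$

with independent standard normal vectors $z_{mj}$. If a prior lives on $\bigoplus D_{mj}$ and makes the blocks independent, its posterior is computed block by block from (3.4).

## 4. Conjugate priors

We begin with the set of all rates that Gaussian priors can attain. The numerator in (4.1) is the number of observations needed to halve the risk, beyond the doubling that a parametric problem would require.

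THEOREM 4.1. *Let $\rho$ be a rate. Some Gaussian prior on $H$ attains $\rho$ if and only if*

$$\sum_m\frac{N_m-2N_{m-1}}{n_{m+k}}<\infty\quad\text{for some }k. \tag{4.1}$$

PROOF. The terms of (4.1) equal $2^{-k}(v_m-v_{m-1})/\phi_{m+k}$. By (2.3) and Lemma A1, (4.1) is equivalent to

$$\sum_m\frac{V_{m+1}-V_m}{\phi_{m+k}}<\infty\quad\text{for some }k. \tag{4.2}$$

(i) *Necessity.* Suppose $N(\theta_0,\Sigma)$ is a prior on $H$ attaining $\rho$. Then $\Sigma$ is trace-class. With $\Gamma=A\Sigma A^*$, the Bayes estimator is

$$L\theta_0+K_n(Y-A\theta_0),\qquad K_n=L\Sigma A^*(\Gamma+I/n)^{-1}.$$

See Knapik, van der Vaart and van Zanten [(2011), Proposition 3.1]. Its bias is $(K_nA-L)(\theta-\theta_0)$. Averaging the squared bias at $\theta$ and $-\theta$ shows that, for some $k$ and all integers $n\ge1$,

$$\|L-K_nA\|^2\le2^k\rho(n). \tag{4.3}$$

Let $\lambda_i>0$ be the nonzero eigenvalues of $\Gamma$, with orthonormal eigenvectors $f_i$. Put

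$$u_i=\Sigma A^*f_i/\sqrt{\lambda_i},\qquad w_i=\|Lu_i\|^2/\lambda_i.$$

The vectors $\Sigma^{1/2}A^*f_i/\sqrt{\lambda_i}$ are orthonormal, so $\sum\|u_i\|^2\le\operatorname{tr}\Sigma$. Also $Au_i=\sqrt{\lambda_i}f_i$, and $K_n$ vanishes on the kernel of $\Gamma$. Hence

$$(L-K_nA)u_i=\frac{Lu_i}{1+n\lambda_i},\qquad\|K_n\|_2^2=\sum_iw_i\Big(\frac{n\lambda_i}{1+n\lambda_i}\Big)^2. \tag{4.4}$$

Let $t_i=\lceil1/\lambda_i\rceil$, so that $1\le t_i\lambda_i\le C$. Using (4.3) and the first identity at $n=t_i$ gives

$$w_i\le C\,t_i\rho(t_i)\|u_i\|^2. \tag{4.5}$$

Put $W(t)=\sum_iw_i\min(1,t/t_i)^2$. By (4.4), $W(n)\asymp\|K_n\|_2^2<\infty$. Since $t\rho(t)\le\phi_m$ for $t\le n_m$, and $\rho$ is nonincreasing, (4.5) gives

$$\begin{aligned}\sum_m\frac{W(n_m)-W(n_{m-1})}{\phi_m}&\le\int_1^\infty\frac{dW(t)}{t\rho(t)}=\sum_i\frac{2w_i}{t_i^2}\int_1^{t_i}\frac{dt}{\rho(t)}\\&\le\sum_i\frac{2w_i}{t_i\rho(t_i)}\le C\operatorname{tr}\Sigma .\end{aligned}$$

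On the other hand, (4.3) at $n=\lceil n_m\rceil$ gives

$$V_{m-k}\le\|K_n\|_2^2\le CW(2n_m)\le4CW(n_m).$$

Lemma A1 now yields (4.2).

(ii) *Sufficiency.* After multiplying $\rho$ by a constant we may take $k=0$ in (4.2). By Proposition 3.1(ii), the numbers $s_m=c_m/n_m$ are then summable. Let the blocks be independent, with

$$\theta_{mj}\sim N\big(0,(2^j/n_m)I\big). \tag{4.6}$$

Since $E\|\theta\|^2=\sum s_m<\infty$, this is a Gaussian prior on $H$. Its Bayes estimator is

$$\hat T_n=\sum_m\frac n{n+n_m}\sum_jLy_{mj}.$$

By Proposition 3.1(i) and the Cauchy–Schwarz inequality, the squared bias is at most

$$C\|\theta\|^2\sum_m2^{-m}\min(1,n_m/n)^2. \tag{4.7}$$

If $n_m\le n$, then $2^{-m}n_m\le n\rho(n)$, so the $m$th term of the sum is at most $\rho(n)n_m/n$. If $n_m>n$, the term is $2^{-m}<\rho(n)$. Each group of terms adds up to at most $2\rho(n)$.

By independence of the $z_{mj}$, the variance is at most

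$$C\sum_m\Big(\frac n{n+n_m}\Big)^2\frac{2^{-m}c_m}n\le C\sum_ms_m\frac{n_m\rho(n_m)}{n+n_m}\le C\rho(n)\sum_ms_m.$$

Thus the prior attains $\rho$. □

For $\rho=r$ the test separates into two cases.

THEOREM 4.2. *Some Gaussian prior on $H$ attains the minimax rate $r$ if and only if one of the following holds:*

(a) *$r(n)=O(1/n)$;*

(b) *$\sum_mN_m/N_{m+k}<\infty$ for some $k$.*

*In case* (a) *the prior can be chosen so that $\sup_{\|\theta\|\le1}R_n(\hat T_n,\theta)/r(n)\to1$. In case* (b), *$r(n)\ge n^{-C/\log\log n}$ for large $n$.*

PROOF. Take $n_m=N_m$ in Theorem 4.1. Condition (a) says that $v_m$ is bounded, so either condition implies (4.1).

Conversely, suppose that (4.1) holds with some $k\ge1$ and that $v_m\to\infty$. Put $a_l=\log(v_{(l+1)k}/v_{lk})\ge0$. Then $\sum a_l=\infty$, while grouping the terms of (4.1) in runs of length $k$ gives

$$\sum_l(1-e^{-a_l})e^{-a_{l+1}}<\infty. \tag{4.8}$$

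Hence $a_l>1\ge a_{l+1}$ for only finitely many $l$. So either $a_l\le1$ for all large $l$, or $a_l>1$ for all large $l$. In the first case (4.8) would give $\sum a_l<\infty$. Thus the second case holds, and (4.8) gives $\sum e^{-a_l}<\infty$. Since $v_m/v_{m+2k}\le e^{-a_l}$ for $(l-1)k<m\le lk$, condition (b) follows.

Suppose (b) holds. The inequality of the arithmetic and geometric means gives, for large $p$,

$$N_{p+k}^{-k}\le\prod_{m=m_0}^p\frac{N_m}{N_{m+k}}\le(C/p)^{p-m_0+1}.$$

Hence $p\log p\le C\log N_p$. For $N_p\le n<N_{p+1}$ we have $r(n)>2^{-p-1}$ and $p\le C\log n/\log\log n$. This is the stated bound.

Finally suppose (a) holds. Then $V_\infty=\lim V_m$ is finite. By weak compactness it is the minimum of $\|K\|_2^2$ subject to $L=KA$. It is therefore positive and unaffected by the change of norm in Section 3. By (2.2), $\liminf nr(n)\ge V_\infty$.

Choose $\eta_m\downarrow0$ so slowly that $\sum(V_{m+1}-V_m)/\eta_m<\infty$. Use (4.6) with $\eta_m2^m$ in place of $n_m$. This is again a prior on $H$. Because the vectors $2^{j/2}Ae$ are orthonormal and $L=KA$, the variance of $\hat T_n$ is at most

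$$n^{-1}\sum_e2^j\|Le\|^2\le V_\infty/n.$$

In the sum in (4.7), the terms with $m\ge l$ add up to at most $4\eta_l/n$. For fixed $l$ the others are $O(n^{-2})$. So the squared bias is $o(1/n)$, uniformly on balls. □

REMARK (Full support). The orthogonal complement of $\bigoplus D_{mj}$ is annihilated by $L$, and its image under $A$ is orthogonal to every $AD_{mj}$. Adding an independent nondegenerate Gaussian on this complement leaves $\hat T_n$ unchanged. The priors of this section and the next can therefore be given full support in $H$.

## 5. Compound priors

Between cases (a) and (b) one must go beyond Gaussian priors. We consider rates that are polynomially slower than $1/n$, in the sense that for some $\delta>0$,

$$s\rho(s)\le C(s/t)^\delta\,t\rho(t),\qquad1\le s\le t. \tag{5.1}$$

This includes $n^{-\gamma}$ with $0<\gamma<1$, multiplied by any powers of logarithms.

THEOREM 5.1. *Let the rate $\rho$ satisfy* (5.1). *Some prior $\Pi$ on $H$ with $\int\|\theta\|\,d\Pi<\infty$ attains $\rho$ if and only if $r=O(\rho)$ and*

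$$\sum_m\exp(-n_{m+k}/M_m)<\infty\quad\text{for some }k. \tag{5.2}$$

*In that case $\Pi$ can be taken to be a countable mixture of finite dimensional Gaussian priors, with $\int\|\theta\|^2d\Pi<\infty$.*

PROOF. The condition $r=O(\rho)$ is clearly necessary, so we assume it. After multiplying $\rho$ by a constant, $N_{m+5}\le n_m$. Then (2.3) gives $V_{m+1}\le\phi_m$, and Proposition 3.1(ii) gives

$$\sum_{l\le m}2^{-l}c_l\le4\phi_m,\qquad c_m\le4n_m. \tag{5.3}$$

(i) *Necessity.* We first show that any prior with a finite mean makes its Bayes estimator superefficient somewhere in a fixed ball. Put

$$\alpha_l=\int\|\Delta_l\theta\|\,d\Pi,\qquad\beta_m=\sum_l2^{-|m-l|/2}\alpha_l.$$

Minkowski's inequality gives $(\sum\alpha_l^2)^{1/2}\le\int\|\theta\|d\Pi$. Hence $\sum\beta_m^2<\infty$.

Fix a large $m$ and let $n=\lceil n_m\rceil$. For an integer $g\ge0$ consider the estimator

$$S=\sum_{l\le m-g}\sum_jLy_{lj}.$$

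By (5.3) and (5.1), its variance is at most $C2^{-m-\delta g}$. The norm of its bias, averaged over $\Pi$, is at most

$$C\sum_{l>m-g}2^{-l/2}\alpha_l\le C2^{-m/2}2^g\beta_m.$$

Under the joint law of $\theta$ and $Y$ we have $\hat T_n-S=E(L\theta-S\mid Y)$. Jensen's inequality therefore gives

$$E\|\hat T_n-L\theta\|\le2E\|S-L\theta\|\le C2^{-m/2}\big(2^g\beta_m+2^{-\delta g/2}\big).$$

The infimum of the right side over $g$ is at most $C2^{-m/2}\beta_m^\kappa$, where $\kappa=\delta/(2+\delta)$.

Choose $a$ with $\Pi(\|\theta\|\le a)\ge1/2$. By Markov's inequality there is a point $\theta^{(m)}$, with $\|\theta^{(m)}\|\le a$, such that

$$P_{\theta^{(m)}}(\mathcal E)\le C\beta_m^\kappa,\qquad\text{where }\ \mathcal E=\{\|\hat T_n-L\theta^{(m)}\|>2^{-m/2}\}. \tag{5.4}$$

Now suppose $\Pi$ attains $\rho$. On the ball of radius $a+1$ its risk is at most $C_12^{-m}$ for large $m$. Fix $k$ with $(2^{k/2}-1)^2\ge2C_1$. By (2.4) there is an $h$ with

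$$\|h\|\le1,\qquad\|Lh\|^2\ge2^{k-m},\qquad\|Ah\|^2\le2/M_{m-k}.$$

Outside $\mathcal E$, the estimator is at distance at least $(2^{k/2}-1)2^{-m/2}$ from $L(\theta^{(m)}+h)$. Hence $P_{\theta^{(m)}+h}(\mathcal E)\ge1/2$.

The likelihood ratio of $\theta^{(m)}+h$ to $\theta^{(m)}$ has second moment $\exp(n\|Ah\|^2)$ under $\theta^{(m)}$. The Cauchy–Schwarz inequality and (5.4) give

$$\tfrac14\le C\beta_m^\kappa\exp(4n_m/M_{m-k}).$$

Since $\sum\beta_m^2<\infty$, it follows that

$$\sum_m\exp\{-(8/\kappa)\,n_m/M_{m-k}\}<\infty.$$

Because $M_{m+1}\ge2M_m$, the factor $8/\kappa$ can be absorbed by increasing $k$. This proves (5.2).

(ii) *Sufficiency.* Multiplying $\rho$ by a further constant, we may take $k=0$ in (5.2). In particular $M_m\le Cn_m$. For the blocks with $d_{mj}\ge1$ put

$$x_{mj}=\frac{n_m}{M_m}+\log\frac{M_m}{2^j}.$$

These blocks have $2^j\le M_m$ by Proposition 3.1(iii). Hence $x_{mj}\ge0$, and

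$$\sum_je^{-x_{mj}}\le2e^{-n_m/M_m},\qquad\sum_j2^jx_{mj}\le2n_m+CM_m\le Cn_m. \tag{5.5}$$

Let the blocks be independent. With probability $1/(1+e^{x_{mj}})$ let $\theta_{mj}$ have the distribution (4.6), and otherwise let it be zero. By (5.2) and (5.5) the expected number of nonzero blocks is finite. The prior is thus a countable mixture of finite dimensional Gaussian priors. By (5.3),

$$E\|\theta\|^2\le\sum_{m,j}e^{-x_{mj}}\frac{2^jd_{mj}}{n_m}\le4\sum_{m,j}e^{-x_{mj}}<\infty.$$

Let $\hat\theta$ be the posterior mean of $\theta$. For $\|\theta\|^2\le B$ put

$$\varepsilon_m=E_\theta\|\Delta_m(\hat\theta-\theta)\|^2,\qquad\tau_m=n/n_m.$$

Apply Lemma A2 (Appendix) to $X=(n/2^j)^{1/2}y_{mj}$ with $\tau=\tau_m$, and sum over $j$. If $\tau_m<1$, then (5.3) gives

$$\varepsilon_m\le2B+2\tau_m^2c_m/n\le2B+8.$$

If $\tau_m\ge1$, then (5.3) and (5.5) give

$$\varepsilon_m\le\frac{3B}{\tau_m^2}+\frac Cn\sum_j2^j\{x_{mj}+d_{mj}\log(1+\tau_m)\}\le C(1+B)\frac{\log(1+\tau_m)}{\tau_m}.$$

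In the first case $2^{-m}<\rho(n)$. In the second, (5.1) gives $2^{-m}/\tau_m\le C\tau_m^{-\delta}\rho(n)$. By Proposition 3.1(i) and Minkowski's inequality,

$$\begin{aligned}R_n(\hat T_n,\theta)^{1/2}&\le C\sum_m(2^{-m}\varepsilon_m)^{1/2}\\&\le C\{(1+B)\rho(n)\}^{1/2}\Big[1+\sum_{\tau_m\ge1}\{\tau_m^{-\delta}\log(1+\tau_m)\}^{1/2}\Big].\end{aligned}$$

Consecutive $\tau_m$ differ by a factor of at least two, so the last sum is bounded uniformly in $n$. □

REMARK (Scope). Unlike Theorem 4.1, this theorem has side conditions. It does not cover rates as close to parametric as $(\log n)/n$, and we do not know whether the first moment assumption can be dropped. Its necessity part also uses the requirement, made in Zhao's Theorem 6.1 as well, that the rate hold on balls of every radius.

## 6. Examples

For polynomial rates the two tests give the exact cost of keeping the prior on $H$. The functions below are modified for small $n$ so as to be rates.

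COROLLARY 6.1. *Suppose $r(n)\asymp n^{-\gamma}$ with $0<\gamma<1$, and let $a\ge0$.*

(i) *Some Gaussian prior on $H$ attains $\{(\log n)^a/n\}^\gamma$ if and only if $a>1$.*

(ii) *If $L$ is real valued, some prior on $H$ with a finite mean attains $\{(\log\log n)^a/n\}^\gamma$ if and only if $a\ge1$. In particular, no such prior attains the minimax rate.*

PROOF. In (i), $v_m\asymp2^{m(1/\gamma-1)}$ and $\phi_m\asymp m^av_m$. By Lemma A1, (4.1) is equivalent to $\sum m^{-a}<\infty$.

For real valued $L$, Donoho (1994) showed that $r(n)$ is within constant factors of $\sup\{|Lh|^2:\|h\|\le1,\ \|Ah\|^2\le1/n\}$. Hence $M_m\asymp2^{m/\gamma}$. In (ii), $n_m\asymp2^{m/\gamma}(\log m)^a$. So $n_{m+k}/M_m\asymp2^{k/\gamma}(\log m)^a$ for large $m$, with constants free of $k$. Thus (5.2) holds exactly when $a\ge1$. □

EXAMPLE 6.1 (Value at a point). Let $f$ have Fourier coefficients in $E_q$, $q>1/2$. Observe $f$ in white noise and estimate $f(0)$. The minimax rate is $n^{-\gamma}$ with $\gamma=(2q-1)/(2q)$; see Donoho and Low (1992) and Li and Zhao (2002). No prior on $E_q$ with a finite mean attains it, while a compound prior attains $(\log\log n/n)^\gamma$.

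In the remaining examples $H$ has an orthonormal basis $\{e_i\}$ that $A$ and $L$ map to orthogonal systems, with lengths $a_i$ and $l_i$. Then

$$V(b)=\sum_i(l_i-\sqrt b)_+^2/a_i^2 .$$

Indeed, any feasible $K$ has $\|KAe_i\|\ge(l_i-\sqrt b)_+$, and a diagonal $K$ gives equality. The orders of $N_m$ and $r$ follow from (2.3).

EXAMPLE 6.2 (Sobolev losses). In Zhao's model use the loss $\sum i^{2s}(T_i-\theta_i)^2$ with $s<q$. Here $a_i=i^{-q}$ and $l_i=i^{s-q}$.

If $s<-1/2$, then $V$ is bounded, and some Gaussian prior on $E_q$ is asymptotically efficient. If $s=-1/2$, then $r(n)\asymp(\log n)/n$, and no Gaussian prior on $E_q$ attains this rate.

If $s>-1/2$, then $r(n)\asymp n^{-2(q-s)/(2q+1)}$, and again no Gaussian prior on $E_q$ attains it. Hölder's inequality gives $M_m\le2^{m\max\{1,\,q/(q-s)\}}$. So $N_m/M_m$ grows geometrically, and a compound prior succeeds. The case $s=0$ recovers Zhao's Theorem 5.2 and the existence assertion of her Theorem 6.1.

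EXAMPLE 6.3 (Exponential smoothing). If $a_i=e^{-i^2}$ and $l_i=i^{-q}$, then $\log N_m\asymp2^{m/q}$. Case (b) of Theorem 4.2 holds, so a Gaussian prior on $H$ is rate optimal.

Now let $a_i^2=\exp(-i^\alpha)$ and $l_i=a_i^\gamma$, with $0<\alpha\le1$ and $0<\gamma<1$. This describes recovery of an intermediate state of a diffusion from its final state. We have

$$N_m\asymp m^{1/\alpha-1}2^{m/\gamma},\qquad M_m\asymp2^{m/\gamma}.$$

The second relation follows from $\|Lh\|\le\|Ah\|^\gamma\|h\|^{1-\gamma}$, which is an equality at each $e_i$. No Gaussian prior on $H$ attains the minimax rate. A prior with a finite mean does so if and only if $\alpha<1$.

## APPENDIX

The first lemma is used to compare series in Sections 3, 4 and 6. The second bounds the risk of one block in Theorem 5.1.

LEMMA A1. *Let $x_m$ and $x_m'$ be nonnegative and nondecreasing, with $x_m\le Cx_m'$. Let $\psi_m$ be positive and nondecreasing. If $\sum(x'_m-x'_{m-1})/\psi_m<\infty$, then $\sum(x_m-x_{m-1})/\psi_m<\infty$.*

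PROOF. Setting $x_{m_0-1}=x'_{m_0-1}=0$ does not affect convergence. Summation by parts gives

$$\sum_{m=m_0}^p\frac{x_m-x_{m-1}}{\psi_m}=\frac{x_p}{\psi_p}+\sum_{m=m_0}^{p-1}x_m\Big(\frac1{\psi_m}-\frac1{\psi_{m+1}}\Big),$$

and likewise for $x'$. All coefficients on the right are nonnegative. □

LEMMA A2. *Let $X\sim N(\xi,I)$ in $\mathbb R^d$, $d\ge1$, and let $x\ge0$ and $\tau>0$. Let $\hat\xi$ be the posterior mean for the prior that is $N(0,\tau I)$ with probability $1/(1+e^x)$ and zero otherwise. Then*

$$E_\xi\|\hat\xi-\xi\|^2\le2\|\xi\|^2+2\tau^2d. \tag{A.1}$$

*If $\tau\ge1$, then also, for an absolute constant $C$,*

$$E_\xi\|\hat\xi-\xi\|^2\le3\|\xi\|^2/\tau^2+C\{x+d\log(1+\tau)\}. \tag{A.2}$$

PROOF. Put $b=\tau/(1+\tau)$ and $u=x+\frac d2\log(1+\tau)$. Then $\hat\xi=wbX$, where

$$\frac{1-w}w=\exp\big(u-b\|X\|^2/2\big).$$

Since $0\le wb\le\min(1,\tau)$, we have $\|\hat\xi-\xi\|\le\|\xi\|+\tau\|X-\xi\|$. This gives (A.1).

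If $\tau\ge1$, then $1-w\le\min\{1,\exp(u-\|X\|^2/4)\}$. Because $(u+s)e^{-s}\le u+1$ for $s\ge0$, it follows that $(1-w)\|X\|^2\le4(u+1)$. Now write

$$\hat\xi-\xi=-(1-w)bX-\frac\xi{1+\tau}+b(X-\xi).$$

The risk is therefore at most $3\{4(u+1)+\|\xi\|^2/\tau^2+d\}$, which gives (A.2). □
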